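\documentclass[10pt]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[left=3cm,right=3cm,top=2.5cm,bottom=3cm]{geometry}

\def\d{\mathrm{d}}
\def\P{{\mathbb P}} \def\E{{\mathbb E}} \def\R{{\mathbb R}}
\def\FF{\mathcal{F}} \def\TT{\mathcal{T}} \def\GG{\mathcal{G}}
\def\EE{\mathcal{E}} \def\II{\mathcal{I}}
\def\eps{\varepsilon}
\def\hP{\widehat{\Phi}}
\def\one{\mathbf{1}}
\newcommand{\exit}{\hfill$\square$\medskip}

\newtheorem{Thm}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Problem}{Problem}

\title{Converse theorems for multivariate L\'evy-type drift change detection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study Bayesian quickest detection, with a linear delay cost, for a multivariate L\'evy process whose log-likelihood ratio has a Gaussian component and arbitrary jumps. The change point is finite and its prior is continuous apart from an atom at zero. Krawiec and Palmowski showed for jump-diffusions that it is optimal to stop when the posterior probability reaches a boundary, which is constant if the prior is exponential. We prove converse statements. A nonincreasing curve with values in $(0,1)$ is an optimal boundary if and only if it is right-continuous and has a divergent integral, and the prior is then unique up to the mass of its atom. A boundary that stays away from one and has a positive limit also determines the prior. Shiryaev's constant threshold rule, started from a positive level below the threshold, is optimal only for an exponential prior. Uniqueness fails for general boundaries: in every such model there are two different periodic hazard rates with the same optimal boundary.
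\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

A \emph{disorder problem} asks for an alarm that follows an unobservable change in a random system closely, but rarely precedes it. In the minimax version the change point is an unknown constant; for L\'evy observations see Figueroa-L\'opez and \'Olafsson \cite{FO}. In the Bayesian version, which is our subject, the change point $\theta$ has a prior law and one minimizes $\P(\tau<\theta)+c\,\E(\tau-\theta)^+$. Shiryaev \cite{Sh} solved this problem for Brownian motion and an exponential prior: one should stop when the posterior probability $\pi_t$ of a past change reaches a constant level. Rules of the same form were found by Peskir and Shiryaev \cite{PS02} for the Poisson process, by Gapeev \cite{Ga} for exponential jumps, and by Dayanik, Poor and Sezer \cite{DPS} for several Wiener and compound Poisson sources.

Other priors were considered by Zhitlukhin and Shiryaev \cite{ZS}. Krawiec and Palmowski \cite[Thm.~1]{KP} treated multivariate jump-diffusions with a prior that is continuous away from zero. Their theorem connects the value function with a free-boundary problem, shows that
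\[
\tau^*=\inf\{t\ge0:\pi_t\ge A^*(t)\}
\]
is optimal for some curve $A^*$, and adds that $A^*$ is constant if the prior is exponential. Constant levels remain \emph{asymptotically} optimal for many other priors; see Baron and Tartakovsky \cite{BT}. These results lead from the prior to the rule. They do not say which curves occur as $A^*$, or whether a non-exponential prior can have a constant boundary. We study both questions for all L\'evy models in which the log-likelihood ratio has a Gaussian component.

The \emph{first main goal} is to describe the optimal boundaries. For lower semicontinuous curves bounded away from one we give a necessary and sufficient condition, and a monotone iteration that produces a prior. For a nonincreasing right-continuous curve $A$ with values in $(0,1)$ the condition reduces to
\[
\int_0^\infty A(t)\,\d t=\infty,
\]
whatever the L\'evy model and the cost $c$.

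The \emph{second main goal} is to decide whether the boundary determines the law of $\theta$ given $\theta>0$. We prove that it does if the boundary is bounded away from one and either is nonincreasing or has a positive limit. This turns the statement of \cite{KP} on exponential priors into an equivalence. We also show that uniqueness fails for some periodic boundaries.

The \emph{method} starts from an extension of the normal entrance condition of \cite{KP} to a time-dependent hazard rate $\lambda$, namely
\begin{equation}\label{entr0}
\partial_tV^*(t,0)+\lambda(t)\,\partial_pV^*(t,0+)=0,
\end{equation}
where $V^*(t,p)$ is the value function. We fix the boundary and read \eqref{entr0} as a fixed-point equation for $\lambda$. The main observation is that the corresponding operator preserves order, which gives existence. For uniqueness we estimate how much an increase of $\lambda$ shortens the detection delay.

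The closest earlier work is that of Kruse and Strack \cite{KS}. For a fixed diffusion and a given boundary they find the time-dependent payoff that makes this boundary optimal, and express it through the reflected diffusion. In our problem the survival function of $\theta$ plays the role of that payoff. However, it also drives the dynamics of the statistic, so their formula becomes a nonlinear equation which may have no solution or several. Lemma \ref{lem:entr} below is a form of their boundary equation, and its verification argument follows ideas of \cite{KS} and of Bank and El Karoui \cite{BEK}. The comparison in Lemma \ref{lem:exp} extends a Brownian result of Ekstr\"om and Vaicenavicius \cite[Thm.~3.2]{EV}, and monotone iteration is a classical tool \cite{Am}. Inverse stopping problems of other kinds appear in \cite{BMKC,HK,PK}. To our knowledge, Theorems \ref{thm:main}--\ref{thm:range} are new even for one-dimensional Brownian motion.

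We do not treat pure jump models. Nor do we describe the boundaries with supremum one, which belong to priors without a bounded hazard rate. Such priors are, however, included as competitors in all uniqueness statements.

Section \ref{sec:model} contains the model and the main results. In Section \ref{sec:gsr} we introduce a reflected statistic and the fixed-point equation. Section \ref{sec:ex} gives examples, and Section \ref{sec:mort} discusses the monitoring of mortality. The proofs are collected in Section \ref{sec:proofs}.

\section{Model description and main results}\label{sec:model}

Let $X^\infty$ and $X^0$ be L\'evy processes in $\R^d$ and let $\theta$ be a random time, all three independent. We observe
\[
X_t=X^\infty_{t\wedge\theta}+X^0_{(t-\theta)^+}.
\]
Let $(\FF_t)$ be the right-continuous filtration of $X$, and let $\P^\infty$ and $\P^0$ be the laws of $X^\infty$ and $X^0$. We assume that they are equivalent on each $\FF_t$, and we add the null sets of these restrictions to the filtration. Then
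\[
\frac{\d\P^0}{\d\P^\infty}\Big|_{\FF_t}=e^{Z_t},
\]
where $Z$ is a real $(\FF_t)$-L\'evy process under both measures \cite[Thms.~33.1, 33.2]{Sato}. Our standing assumption is that
\begin{equation}\label{gauss}
Z\text{ has a Gaussian component of variance }\rho^2>0.
\end{equation}
There is no condition on the jumps. In the model and notation of \cite{KP} we have $Z_t=\langle z_r,X_t-X_0\rangle-K_rt$, and \eqref{gauss} means that $\sigma^Tz_r\neq0$.

By a \emph{prior} we mean a law of $\theta$ on $[0,\infty)$ such that $x=\P(\theta=0)<1$ and
\[
S(t)=\P(\theta>t\mid\theta>0)
\]
is continuous. We put $S(\infty)=0$. The prior has \emph{hazard rate} $\lambda$ if $S(t)=\exp(-\int_0^t\lambda)$. Relations between hazard rates, or between derivatives, are understood almost everywhere. Let $\pi_t=\P(\theta\le t\mid\FF_t)$ and fix $c>0$.

\begin{Problem}\label{prob1}
Minimize $\P(\tau<\theta)+c\,\E(\tau-\theta)^+$ over all stopping times $\tau$.
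\end{Problem}

As in \cite{KP,ZS}, we use the generalized Shiryaev--Roberts statistic
\[
\psi^{t,y}_s=ye^{Z_s-Z_t}-\int_t^se^{Z_s-Z_v}\,\d S(v),\qquad s\ge t,
\]
and the associated value function
\begin{equation}\label{W}
W(t,y)=\inf_{\tau\ge t}\E^\infty\Big[S(\tau)+c\int_t^\tau\psi_s^{t,y}\,\d s\Big],\qquad y\ge0.
\end{equation}
We call the expectation in \eqref{W} the \emph{cost} of $\tau$. Where $S$ is positive we set
\[
\Phi_s^{t,\phi}=\frac{\psi_s^{t,\phi S(t)}}{S(s)},\qquad
w(t,\phi)=\frac{W(t,\phi S(t))}{S(t)},\qquad
V^*(t,p)=(1-p)\,w\Big(t,\frac p{1-p}\Big).
\]
The next lemma is the threshold statement of \cite[Thm.~1]{KP} in our setting.

\begin{Lemma}\label{lem:direct}
We have $\pi_t/(1-\pi_t)=\Phi_t^{0,x/(1-x)}$ when $S(t)>0$, and the value of Problem \ref{prob1} is $V^*(0,x)$. The function $W$ is continuous, and it is concave and nondecreasing in $y$. There is a lower semicontinuous $B^*:\{S>0\}\to(0,\infty]$ such that $w(t,\phi)=1$ exactly when $\phi\ge B^*(t)$. The first entrance time of $(s,\psi_s^{t,y})$ into $\{W=S\}$ is optimal in \eqref{W}, and every optimal rule stops only in this set.
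\end{Lemma}

The \emph{optimal boundary} is $A^*=B^*/(1+B^*)$, with $A^*=1$ where $B^*=\infty$ or $S=0$. Thus $\inf\{t:\pi_t\ge A^*(t)\}$ solves Problem \ref{prob1}. Since $A^*$ does not depend on $x$, we identify priors with the same $S$.

Call $A:[0,\infty)\to(0,1)$ a \emph{curve} if it is lower semicontinuous and $\sup A<1$. We always write $B=A/(1-A)$.

\begin{Problem}
Given a curve $A$, find the set $\GG(A)$ of all priors for which $A^*=A$.
\end{Problem}

Fix $\eps>0$ such that the classical Shiryaev--Roberts rule with threshold $1/\eps$ has mean delay $1/c$:
\begin{equation}\label{eps}
c\,\E^0\inf\Big\{t\ge0:\ \eps\int_0^te^{Z_t-Z_v}\,\d v\ge1\Big\}=1.
\end{equation}
Its existence is checked in Section \ref{sec:proofs}. Lemma \ref{lem:exp} below shows that each $a\in(0,1)$ is the constant boundary of exactly one exponential prior. We denote its rate by $\lambda_a$.

\begin{Thm}\label{thm:main}
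Assume \eqref{gauss}. The optimal boundary of a prior is a curve if and only if the prior has a bounded hazard rate. Moreover, the following holds for every curve $A$.
\begin{itemize}
\item[(i)] Every prior in $\GG(A)$ satisfies $\lambda\le cB$. Hence $\GG(A)$ is empty if $\int_0^\infty A<\infty$.
\item[(ii)] If $\int_0^\infty A=\infty$ and $t\mapsto1/A(t)+\eps t$ is nondecreasing, then $\GG(A)$ contains a prior with $\lambda\ge\eps B$.
\item[(iii)] If $A$ is nonincreasing, or if $A(t)\to a>0$ as $t\to\infty$, then $\GG(A)$ has at most one element. In the second case such an element satisfies $S(t+s)/S(t)\to e^{-\lambda_as}$ for every $s\ge0$.
\end{itemize}
In particular, a nonincreasing function $A:[0,\infty)\to(0,1)$ is an optimal boundary if and only if it is right-continuous and $\int_0^\infty A=\infty$. It then belongs to exactly one prior, and
\[
\eps\,\frac{A(t)}{1-A(t)}\le\lambda(t)\le c\,\frac{A(t)}{1-A(t)}.
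\]
\end{Thm}

The first part of the next result needs optimality for only one starting point and one value of $c$.

\begin{Thm}\label{thm:shir}
Assume \eqref{gauss}.
\begin{itemize}
\item[(i)] Let $0<x<a<1$. The rule $\inf\{t\ge0:\pi_t\ge a\}$ solves Problem \ref{prob1} if and only if $S(t)=e^{-\lambda_at}$.
\item[(ii)] A prior whose hazard rate is bounded and has a positive limit shares its optimal boundary with no other prior.
\end{itemize}
\end{Thm}

Part (ii) applies, for instance, to gamma laws with shape at least one and to finite mixtures of exponential laws. The hypothesis of Theorem \ref{thm:main}(iii) cannot simply be dropped.

\begin{Thm}\label{thm:two}
For every model satisfying \eqref{gauss} and every $c>0$ there are two different priors with bounded periodic hazard rates and the same optimal boundary. This boundary is periodic and bounded away from $0$ and $1$.
\end{Thm}

\section{Reflected generalized Shiryaev--Roberts statistic}\label{sec:gsr}

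We now attach some quantities to a boundary that need not be optimal. A \emph{triple} $(\lambda,B,S)$ consists of a bounded measurable $\lambda\ge0$, a bounded lower semicontinuous $B>0$, and a continuous nonincreasing $S>0$, all on $[0,\infty)$. If $S(t)=\exp(-\int_0^t\lambda)$, we speak of the \emph{pair} $(\lambda,B)$. Here $\int_0^\infty\lambda<\infty$ is allowed. For $\phi\in\R$ put
\[
\EE(t,s)=\frac{S(t)}{S(s)}e^{Z_s-Z_t},\qquad
\Phi_s^{t,\phi}=\phi\,\EE(t,s)+\int_t^s\EE(v,s)\lambda(v)\,\d v .
\]
For a prior with hazard rate $\lambda$ this agrees with the earlier definition. Let $\tau^{t,\phi}=\inf\{s\ge t:\Phi_s^{t,\phi}\ge B(s)\}$. For $\phi\ge0$ define the delay cost and its integral by
\[
D(t,\phi)=c\,\E^0[\tau^{t,\phi}-t],\qquad H(t)=\int_0^{B(t)}D(t,\phi)\,\d\phi .
\]
The statistic started on the boundary at time $t$ and reflected downwards at $B$ is
\[
\hP_s^t=\inf_{t\le v\le s}\Phi_s^{v,B(v)}\in(0,B(s)].
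\]
We use the convention $0\cdot\infty=0$.

\begin{Lemma}\label{lem:bal}
For every triple and $t\le u$,
\begin{equation}\label{bal}
S(t)H(t)+\int_t^uD(v,0)\lambda(v)S(v)\,\d v
=c\int_t^uS(s)\,\E^\infty\hP_s^t\,\d s+S(u)\,\E^\infty\!\int_0^{\hP_u^t}D(u,\phi)\,\d\phi<\infty .
\end{equation}
\end{Lemma}

Consequently the function
\[
N(t)=S(t)H(t)+\int_0^t\big(cB(v)-\lambda(v)D(v,0)\big)S(v)\,\d v
\]
has the nonnegative increments
\begin{equation}\label{N}
N(u)-N(t)=c\int_t^uS(s)\,\E^\infty\big[B(s)-\hP_s^t\big]\d s+S(u)\,\E^\infty\!\int_{\hP_u^t}^{B(u)}D(u,\phi)\,\d\phi .
\end{equation}
Whenever $N$ is locally absolutely continuous we define
\[
\TT=cB-\frac{N'}S=\lambda D(\cdot,0)-\frac{(SH)'}S .
\]
Thus $\TT\le cB$. For pairs with a fixed $B$ we regard $\TT$ as an operator on rates:
\[
\TT\lambda=\lambda\,\big(H+D(\cdot,0)\big)-H'.
\]

\begin{Lemma}\label{lem:entr}
Let $(\lambda,B)$ be a pair with $\int_0^\infty\lambda=\infty$. The prior with hazard rate $\lambda$ has $B^*=B$ if and only if $\TT\lambda=\lambda$, that is, $H$ is locally absolutely continuous and
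\begin{equation}\label{entr}
H'(t)=\lambda(t)\big(H(t)+D(t,0)-1\big).
\end{equation}
In this case, for every $t$,
\begin{equation}\label{wD}
w(t,\phi)=1-\int_\phi^\infty D(t,v)\,\d v\qquad\text{and}\qquad D(t,B(t)-)=0 .
\end{equation}
\end{Lemma}

By \eqref{wD} we have $V^*(t,0)=1-H(t)$ and $\partial_pV^*(t,p+)=(1+\phi)D(t,\phi)-w(t,\phi)$, where $\phi=p/(1-p)$. So \eqref{entr} is the entrance condition \eqref{entr0}, and the second identity in \eqref{wD} is smooth fit.

The definition of $\TT\lambda$ does not suggest monotonicity, since $H$ and $D$ decrease when $\lambda$ increases. It is formula \eqref{N} that reveals it. Below, subscripts indicate the triple to which a quantity belongs.

\begin{Lemma}\label{lem:mono}
{\rm(a)} Suppose that two triples satisfy $\lambda_1/B_1\le\lambda_2/B_2$ and that $B_2S_2/(B_1S_1)$ is nonincreasing. Then $D_2(t,rB_2(t))\le D_1(t,rB_1(t))$ for $r\ge0$. If $\TT_1$ is defined, then so is $\TT_2$, and $\TT_1/B_1\le\TT_2/B_2$.

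{\rm(b)} Let $(\lambda_n,B_n)$ and $(\lambda,B)$ be pairs such that $\lambda_n\to\lambda$ weakly$^*$ in $L^\infty$ and $B_n\to B$ uniformly. Then $H_n\to H$ and $N_n\to N$ pointwise.
\end{Lemma}

These lemmas characterize the optimal boundaries among all curves.

\begin{Thm}\label{thm:range}
Assume \eqref{gauss} and let $A$ be a curve. Then $\GG(A)\ne\emptyset$ if and only if there is a bounded $\lambda\ge0$ with $\int_0^\infty\lambda=\infty$ for which $\TT\lambda$ is defined and $\lambda\le\TT\lambda$. In this case the iterates $\TT^n(cB)$ decrease to the hazard rate of a prior in $\GG(A)$. This limit dominates every such $\lambda$, and in particular every hazard rate in $\GG(A)$.
\end{Thm}

For uniqueness we need a quantitative form of Lemma \ref{lem:mono}(a). We shall see that $D(t,\cdot)$ is nonincreasing and right-continuous. Let $\nu_t$ be the measure on $(0,B(t)]$ with $\nu_t((\phi,\infty))=D(t,\phi)$.

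\begin{Lemma}\label{lem:sens}
Let $(\lambda_1,B)$ and $(\lambda_2,B)$ be pairs with $\mu=\lambda_2-\lambda_1\ge0$, and put $\Delta=H_1-H_2$.

{\rm(a)} If $\lambda_2\le\bar\lambda$ and $0<\underline B\le B\le\bar B$, then for each $K>0$ there is $\eta>0$ such that
\[
\Delta(t)\ge\eta\int_t^{t+K}\mu(s)\,\d s,\qquad t\ge0.
\]
The constant depends only on $K,\bar\lambda,\underline B,\bar B,c$ and the law of $Z$.

{\rm(b)} Let $\hP$ refer to the first pair and $\nu$ to the second. For $t\le u$,
\[
S_1(t)\Delta(t)+\int_t^u(D_1-D_2)(s,0)\lambda_1(s)S_1(s)\,\d s
\ge\int_t^uS_1(s)\mu(s)\,\E^\infty\Big[\int_{(0,\hP_s^t)}(1+v)\,\nu_s(\d v)\Big]\d s .
\]
\end{Lemma}

For a pair of positive constants $(k,B)$ the number $M(k,B)=H(t)+D(t,0)$ does not depend on $t$, and $\TT k=kM(k,B)$.

\begin{Lemma}\label{lem:exp}
{\rm(a)} The function $M$ is strictly decreasing in $k$, and $M(k,B)=1$ has a unique root $k=\ell(B)$. The map $\ell$ is an increasing homeomorphism of $(0,\infty)$. The exponential prior with rate $\ell(B)$ has $B^*\equiv B$. Thus $\lambda_a=\ell(a/(1-a))$.

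{\rm(b)} Consider a prior with a bounded hazard rate $\lambda$, and let $k>0$. If $\lambda\le k$ on $[t,\infty)$, then $B^*(t)\le\ell^{-1}(k)$. If $\lambda\ge k$ on $[t,\infty)$, then $B^*(t)\ge\ell^{-1}(k)$.
\end{Lemma}

\section{Examples}\label{sec:ex}

\subsection{Brownian motion with one-sided jumps}
Suppose that $Z$ has no upward jumps. Then $\lambda_a$ and $\eps$ solve explicit equations. We derive them by taking logarithms and using Wald's identity, a device familiar from the study of the Shiryaev--Roberts rule; compare Pollak and Siegmund \cite{PoS}.

Let $I=\E^0Z_1\in(0,\infty)$ and $\II_k=\int_0^\infty e^{-Z_s-ks}\,\d s$ for $k\ge0$. The variable $\log\II_k$ is $\P^0$-integrable, because $\log\II_k\ge-k-\int_0^1Z_s\,\d s$ and $\E^0\II_k^{1/2}\le\sum_{n\ge0}\E^0e^{-Z_n/2}<\infty$. Take a constant pair $(k,B)$, let $0\le\phi<B$ and put $\tau=\tau^{0,\phi}$. There is no overshoot, so
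\[
\phi+k\II_k=e^{-Z_\tau-k\tau}(B+k\II_k'),
\]
where $\II_k'$ is a copy of $\II_k$. Since $\E^0\tau<\infty$ by \eqref{tail0} below, we get
\[
D(0,\phi)=\frac c{I+k}\,\E^0\log\frac{B+k\II_k}{\phi+k\II_k}.
\]
Integrating in $\phi$ shows that $\ell(B)$ is the unique root $k$ of
\[
B+\E^0\Big[(1-k\II_k)\log\Big(1+\frac B{k\II_k}\Big)\Big]=\frac{I+k}c .
\]
In the same way \eqref{eps} becomes $\E^0\log\big(1+1/(\eps\II_0)\big)=I/c$.

\subsection{Multivariate Brownian motion}
Let $X^\infty$ be a driftless Brownian motion with invertible covariance matrix $\Sigma$, and let the change add a drift $r\ne0$. Then $I=\frac12r^T\Sigma^{-1}r$. By Dufresne's identity \cite{Du}, $1/(I\II_k)$ has the gamma law with shape $1+k/I$ and unit scale. In particular, the constant $\eps$ of Theorem \ref{thm:main} solves
\[
\int_0^\infty e^{-u}\log\Big(1+\frac{Iu}\eps\Big)\d u=\frac Ic .
\]

\section{Application to the force of mortality}\label{sec:mort}

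Krawiec and Palmowski \cite[Sec.~5]{KP} model the detrended log-mortality of Polish men and women by a two-dimensional Brownian motion. They choose an exponential prior with $x=0.1$ and obtain the alarm level $0.85$. By Theorem \ref{thm:shir}(i), in the continuous-time model with the same $x$ no non-exponential prior makes this constant level optimal, whichever delay cost is used.

An actuary may prefer to lower the alarm level as the life tables grow older. Theorem \ref{thm:main} says which schedules are optimal boundaries, and Theorem \ref{thm:range} recovers the prior behind them. Take, for example, the odds threshold $B(t)=B_0(1+t)^{-p}$ with $B_0,p>0$. For $p>1$ it is the optimal boundary of no prior. For $p\le1$ it is the optimal boundary of exactly one, and for $p=1$ this prior has a polynomial tail:
\[
(1+t)^{-cB_0}\le S(t)\le(1+t)^{-\eps B_0}.
\]

\section{Proofs}\label{sec:proofs}

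\paragraph{\bf Preliminaries}
We use three standard facts.
\begin{itemize}
\item[(F1)] $\E^0e^{-Z_t}=1$. By Jensen's inequality, $\E^0e^{-Z_t/2}=e^{-\gamma t}$ for some $\gamma>0$.
\item[(F2)] $Z$ is quasi-left-continuous. By \eqref{gauss} it enters $(0,\infty)$ immediately \cite[Thm.~47.1]{Sato}.
\item[(F3)] Given $K,C,\delta>0$, the probability of $\{\sup_{s\le K}|Z_s-z(s)|<\delta\}$, under either measure, is bounded away from zero over all $C$-Lipschitz $z$ with $z(0)=0$.
\end{itemize}
For (F3), note that with positive probability there are no jumps above a small size and the compensated small jumps stay within $\delta/2$. Then apply the Cameron--Martin formula to the Brownian part.

Fix a triple and a time $t$, and let $\bar B$ be an upper bound of $B$ on $[t,\infty)$. Put
\[
J(s)=\int_t^s\frac{\lambda(v)}{\EE(t,v)}\,\d v,\qquad
\kappa(t,s)=\inf_{t\le v\le s}\Big(\frac{B(v)}{\EE(t,v)}-J(v)\Big).
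\]
Since $\Phi_s^{t,\phi}=\EE(t,s)(\phi+J(s))$, we have
\begin{equation}\label{kappa}
\{\phi<\kappa(t,s)\}\subset\{\tau^{t,\phi}>s\}\subset\{\phi\le\kappa(t,s)\},\qquad
\hP_s^t=\Phi_s^{t,\kappa(t,s)} .
\end{equation}
Hence, for $a>0$,
\begin{equation}\label{intD}
\int_0^aD(t,\phi)\,\d\phi=c\int_t^\infty\E^0[\kappa(t,s)^+\wedge a]\,\d s,\qquad
\kappa(t,s)^+\le\bar Be^{-(Z_s-Z_t)/2}.
\end{equation}
The last bound follows by taking $v=t$ and $v=s$ in the infimum. On $\{\tau^{t,\phi}>s\}$ we have $\phi e^{Z_s-Z_t}<\bar B$, so (F1) gives
\begin{equation}\label{tail}
D(t,\phi)\le\frac c\gamma\sqrt{\bar B/\phi},\qquad H(t)\le\frac{2c}\gamma\sqrt{\bar BB(t)} .
\end{equation}
If $q=\int_t^u\lambda>0$, Jensen's inequality applied to $(\int_t^ue^{Z_s-Z_v}\lambda(v)\d v)^{-1/2}$ similarly gives
\begin{equation}\label{tail0}
\P^0(\tau^{t,0}>s)\le\sqrt{\bar B/q}\;e^{-\gamma(s-u)},\qquad s\ge u .
\end{equation}
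In particular, $D(\cdot,0)$ is locally bounded if $\int_0^\infty\lambda=\infty$. Also $D(t,0)+ct$ is nondecreasing, because $\tau^{t,0}$ is nondecreasing in $t$.

The function $D(t,\cdot)$ is nonincreasing, and it is positive exactly on $[0,B(t))$. It is right-continuous on $[0,\infty)$. Indeed, if $\phi_n\downarrow\phi$, then $\tau^{t,\phi_n}\uparrow\tau'\le\tau^{t,\phi}$. Quasi-left-continuity and lower semicontinuity give $\Phi_{\tau'}^{t,\phi}\ge B(\tau')$ on $\{\tau'<\infty\}$, so $\tau'=\tau^{t,\phi}$. By \eqref{kappa} it follows that
\begin{equation}\label{nu}
\nu_t(\d v)=c\int_t^\infty\P^0(\kappa(t,s)\in\d v)\,\d s\quad\text{on }(0,\infty).
\end{equation}

Finally, suppose that $B$ is constant. By (F2), almost surely $\sup_{[t,s]}\Phi^{t,0}$ is smaller than $B$ for $s<\tau^{t,0}$ and larger than $B$ for $s>\tau^{t,0}$. Therefore:
\begin{itemize}
\item[(F4)] If $B$ is constant, then $\tau^{t,0}$ is almost surely continuous under locally uniform perturbations of the statistic and the boundary.
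\end{itemize}
The left side of \eqref{eps} is $D(0,0)$ for the triple $(\eps,1,1)$. By (F4) and \eqref{tail0} it is continuous in $\eps$. It tends to $\infty$ as $\eps\downarrow0$ and to $0$ as $\eps\uparrow\infty$, so \eqref{eps} has a solution. For this solution,
\begin{equation}\label{SR}
\text{the triple }(\eps,1,1)\text{ has }D(\cdot,0)=1\text{ and }\TT=\eps .
\end{equation}

\medskip
\paragraph{\bf Proof of Lemma \ref{lem:direct}}
Given $\theta=v$, the law of $X$ on $\FF_s$ has $\P^\infty$-density $e^{Z_s-Z_{v\wedge s}}$. Bayes' formula gives the expression for $\pi$. Writing $(\tau-\theta)^+=\int_0^\infty\one_{\{\theta\le s<\tau\}}\d s$, we see that the risk of $\tau$ is $1-x$ times its cost at $(0,x/(1-x))$.

The cost of a bounded rule is affine and nondecreasing in $y$. Replacing $\tau$ by $\tau\wedge T$ raises the cost by at most $S(T)$. So $W$ is concave and nondecreasing in $y$, we have $0\le W\le S$, and the values $W^T$ with horizon $T$ decrease to $W$ uniformly. After a time shift, the costs of rules with $\tau\le t+K$ are equicontinuous in $(t,y)$, because $S$ is uniformly continuous and $v\mapsto e^{Z_s-Z_v}$ is continuous in $L^1(\P^\infty)$. Hence $W^T$ and $W$ are continuous. This gives the existence and lower semicontinuity of $B^*$.

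If $S(t)>0$, let $t_0=\sup\{s:S(s)=S(t)\}$ and $0<h<1/c$. Starting from $y=0$ and stopping at $t_0+h$ costs at most $S(t_0+h)+ch(S(t)-S(t_0+h))<S(t)$. Thus $B^*(t)>0$.

By finite-horizon optimal stopping theory \cite[Sec.~2]{PS06}, $W^T(s,\psi_s)+c\int_t^s\psi$ is a submartingale, and the entrance time $\tau^T$ into $\{W^T=S\}$ is optimal for horizon $T$. The submartingale property passes to $W$. Hence, for every $\tau$,
\[
W(t,y)\le\E^\infty\Big[W(\tau,\psi_\tau)\one_{\{\tau<\infty\}}+c\int_t^\tau\psi_s\,\d s\Big],
\]
so an optimal rule stops only in $\{W=S\}$. The times $\tau^T$ increase to a limit that does not exceed the entrance time into $\{W=S\}$. This limit is optimal by monotone convergence, so it equals that entrance time.
\exit

\paragraph{\bf Proof of Lemma \ref{lem:bal}}
We compute in two ways the quantity
\[
cS(t)\,\E^0\int_\R\int_t^\infty\one\{\tau^{t,\phi}>s,\ \Phi_{s\wedge u}^{t,\phi}>0\}\,\d s\,\d\phi .
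\]
We use the identity $S(t)\E^0[\xi/\EE(t,s)]=S(s)\E^\infty\xi$, valid for $\xi\ge0$ depending on the increments of $Z$ in $[t,s]$.

The range $\phi>0$ contributes $S(t)H(t)$. For $-J(u)<\phi<0$, the statistic becomes positive just after $v=\inf\{s:J(s)>-\phi\}$ and then equals $\Phi^{v,0}$. The inner integral is then $\tau^{v,0}-v$. The map $\phi\mapsto v$ sends Lebesgue measure to $\d J(v)$. By independence of increments we obtain the left side of \eqref{bal}.

Now integrate in $\phi$ first. For $s\le u$, \eqref{kappa} shows that the relevant $\phi$ form an interval of length $\kappa(t,s)+J(s)=\hP_s^t/\EE(t,s)$. This gives the first term on the right. For $s>u$ substitute $\phi'=\Phi_u^{t,\phi}$. Up to endpoints, the conditions become $0<\phi'<\hP_u^t$ and $\tau^{u,\phi'}>s$, and $\d\phi=\d\phi'/\EE(t,u)$. This gives the second term, which is finite by \eqref{tail}.
\exit

\paragraph{\bf Proof of Lemma \ref{lem:entr}}
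The cost of a fixed rule, divided by $S(t)$, is affine in $\phi$ with slope $c\E^\infty\int_t^\tau e^{Z_s-Z_t}\d s=c\E^0(\tau-t)$. So if all the rules $\tau^{t,\phi}$ are optimal, then $D(t,\phi)$ is a supergradient of $w(t,\cdot)$ at $\phi$, and the first formula in \eqref{wD} follows.

\emph{Necessity.} Let $B^*=B$ and $U(t)=W(t,0)=S(t)(1-H(t))$. For $t<u$, using the rule $\tau^{u,0}$ from $(t,0)$ gives
\[
U(t)-U(u)\le(S(t)-S(u))\big(D(u,0)+c(u-t)\big).
\]
Using the rule $\tau^{t,0}\vee u$ from $(u,0)$, and the Markov property at $v$, gives
\[
U(t)-U(u)\ge\int_t^u\E^\infty\big[D(v,\Phi_v^{t,0});\,\tau^{t,0}>v\big]\lambda(v)S(v)\,\d v .
\]
Sum both bounds over partitions of a fixed interval, and let the mesh tend to zero. The upper sums converge because $D(\cdot,0)$ has locally bounded variation. In the lower sums the expectation tends to $D(v,0)$ as $t\uparrow v$, and Fatou's lemma applies. We obtain $U(t)-U(u)=\int_t^uD(v,0)\lambda(v) S(v)\d v$, which is \eqref{entr}.

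\emph{Sufficiency.} Under \eqref{entr} the left side of \eqref{bal} equals $S(t)-S(u)+S(u)H(u)$. Letting $u\to\infty$ gives
\[
S(t)=c\,\E^\infty\int_t^\infty S(s)\hP_s^t\,\d s\qquad\text{for all }t .
\]
By the strong Markov property, the cost of a rule $\tau\ge t$ from $(t,\phi S(t))$ is therefore
\[
c\,\E^\infty\int_t^\infty S(s)\big(\Phi_s^{t,\phi}\one_{\{s<\tau\}}+\hP_s^\tau\one_{\{s\ge\tau\}}\big)\d s
\ \ge\ c\,\E^\infty\int_t^\infty S(s)\big(\Phi_s^{t,\phi}\wedge\hP_s^t\big)\d s .
\]
Equality holds for $\tau=\tau^{t,\phi}$. Indeed, $\Phi_s^{v,B(v)}\ge\Phi_s^{t,\phi}$ for $t\le v<\tau$ and $s\ge v$, while $\Phi_s^{t,\phi}\ge\Phi_s^{\tau,B(\tau)}$ for $s\ge\tau$. Thus $\Phi_s^{t,\phi}\le\hP_s^t$ before $\tau$, and $\hP_s^\tau=\hP_s^t\le\Phi_s^{t,\phi}$ afterwards. So $\tau^{t,\phi}$ is optimal and the first formula in \eqref{wD} holds. Since $D(t,\cdot)>0$ exactly on $[0,B(t))$, we get $B^*=B$.

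\emph{Smooth fit.} Suppose that $D(t,B(t)-)=2\delta>0$. For small $h$ let $u=t+h$, $\phi=(1-\sqrt h)B(t)$ and $\Phi'=\Phi_u^{t,\phi}$. Then $\E^0D(u,\Phi')\ge2\delta-ch$. By \eqref{tail} and (F1), $\E^0D(u,\Phi')^2$ stays bounded. The Paley--Zygmund inequality shows that the event
\[
\{D(u,\Phi')\ge\delta,\ \EE(t,u)\ge1/2\}
\]
has $\P^0$-probability bounded below as $h\downarrow0$. Let $\Phi''$ be $\Phi_u^{t,B(t)}$ computed from the path $Z_s-2(s-t)/\sqrt h$. On this event, for small $h$,
\[
\Phi'-\Phi''\ge\tfrac12B(t)\big(1-\sqrt h-e^{-2\sqrt h}\big)\ge\tfrac14B(t)\sqrt h ,
\]
and so $1-w(u,\Phi'')\ge\delta B(t)\sqrt h/4$.

The Cameron--Martin density of this shift has second moment $e^{4/\rho^2}$. By the Cauchy--Schwarz inequality, the event $\{1-w(u,\Phi_u^{t,B(t)})\ge\delta B(t)\sqrt h/4\}$ also has $\P^0$-probability bounded below. The same is true under $\P^\infty$, since $\E^\infty|e^{Z_h}-1|\to0$. On the other hand, waiting until $u$ gives
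\[
1=w(t,B(t))\le\E^\infty w(u,\Phi_u^{t,B(t)})+ch(B(t)+1).
\]
These two bounds are incompatible for small $h$.
\exit

\paragraph{\bf Proof of Lemma \ref{lem:mono}}
(a) With $b=BS$ we have
\[
\frac{\Phi_s^{t,rB(t)}}{B(s)}=r\,\frac{b(t)}{b(s)}e^{Z_s-Z_t}+\int_t^s\frac{b(v)}{b(s)}e^{Z_s-Z_v}\frac{\lambda(v)}{B(v)}\,\d v .
\]
This is at least as large for the second triple as for the first. The claim about $D$ follows, and $R_s=\hP_s^t/B(s)$ is also at least as large for the second triple. Formula \eqref{N} reads
\[
N(u)-N(t)=c\int_t^ub(s)\,\E^\infty[1-R_s]\,\d s+b(u)\,\E^\infty\int_{R_u}^1D(u,rB(u))\,\d r .
\]
Hence
\[
0\le N_2(u)-N_2(t)\le\frac{b_2(t)}{b_1(t)}\big(N_1(u)-N_1(t)\big).
\]
So $N_2$ inherits local absolute continuity from $N_1$, and $N_2'/b_2\le N_1'/b_1$. It remains to note that $\TT/B=c-N'/b$.

(b) On every path, $\EE_n\to\EE$ and $J_n\to J$ locally uniformly. Therefore $\kappa_n\to\kappa$, and the reflected statistics converge as well. Apply dominated convergence in \eqref{intD} and \eqref{N}.
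\exit

\paragraph{\bf Proof of Theorem \ref{thm:range}}
We first bound the hazard rate. If $S(t)>0$ and $B^*(t)<\infty$, then waiting from the boundary point until $t+h$ gives
\[
S(t)\le S(t+h)+ch\big(B^*(t)S(t)+S(t)-S(t+h)\big).
\]
Thus $1-S(t+h)/S(t)\le chB^*(t)/(1-ch)$ for $h<1/c$. Consequently,
\begin{equation}\label{haz}
\text{if $B^*$ is bounded on $\{S>0\}$, then $S>0$ and there is a hazard rate $\lambda\le cB^*$.}
\end{equation}
By Lemma \ref{lem:entr}, every prior in $\GG(A)$ therefore supplies a $\lambda$ as in the theorem.

Conversely, take such a $\lambda$. By Lemma \ref{lem:mono}(a), $\TT$ is defined and order-preserving on the rates between $\lambda$ and $cB$, and it maps this set into itself. So $\lambda_n=\TT^n(cB)$ decreases to some $\lambda_\infty\ge\lambda$. By Lemma \ref{lem:mono}(b) we may pass to the limit in
\[
N_n(u)-N_n(t)=\int_t^u(cB-\lambda_{n+1})S_n\,\d s .
\]
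This gives $\TT\lambda_\infty=\lambda_\infty$, and Lemma \ref{lem:entr} applies. The limit does not depend on $\lambda$.
\exit

\paragraph{\bf Proof of Lemma \ref{lem:sens}}
Fix $t<T$ and $a,v>0$. Let $(Y_s)_{t\le s\le T}$ be the trajectory of the first statistic that ends at $Y_T=v$. Put
\[
\Omega_v=\{Y_t<a,\ \ 0<Y_s<B(s)\text{ for all }s\in[t,T]\}.
\]
We claim that, with $\nu$ referring to the second pair,
\begin{equation}\label{core}
\int_0^a(D_1-D_2)(t,\phi)\,\d\phi\ge\int\nu_T(\d v)\,
\E^0\Big[Y_t\wedge\int_t^T\frac{(1+Y_s)\mu(s)}{\EE_2(t,s)}\,\d s;\ \Omega_v\Big].
\end{equation}
Let $Y'$ be the trajectory of the second statistic that ends at $v$. The derivative of $(Y_s-Y_s')/\EE_2(t,s)$ is $-(1+Y_s)\mu(s)/\EE_2(t,s)$. So the inner integral in \eqref{core} equals $Y_t-Y_t'$.

We always have $\kappa_1^+\ge\kappa_2^+$. For $s>T$ take $v=\kappa_2(T,s)$, which is independent of $\FF_T$. If $v>0$ and $\Omega_v$ occurs, then \eqref{kappa} gives $\kappa_1(t,s)\ge Y_t$ and $\kappa_2(t,s)\le Y_t'$. In that case
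\[
\kappa_1(t,s)^+\wedge a-\kappa_2(t,s)^+\wedge a\ge Y_t\wedge(Y_t-Y_t').
\]
Now \eqref{core} follows from \eqref{intD} and \eqref{nu}.

(a) Take $T=t+K$ and $a=\bar B$, and put $\alpha=\underline B/4$. All bounds below depend only on the listed parameters. Let $v\in[\alpha,2\alpha]$. If $Z_s-Z_t$ is replaced by the Lipschitz path $-(1+1/v)\int_t^s\lambda_1$, then $Y\equiv v$. In a sufficiently narrow tube around this path, $\alpha/2<Y<3\alpha$ and $\EE_2(t,\cdot)$ is bounded. By (F3), and since $\int_t^T\mu\le K\bar\lambda$, the expectation in \eqref{core} is at least a positive constant times $\int_t^T\mu$.

It remains to bound $\nu_T([\alpha,2\alpha])$ from below. Fix $s\in[T+1,T+2]$ and replace $Z$ after $T$ by a line of slope $m$. For $m=-\bar\lambda(1+1/(3\alpha))$ the statistic started at $3\alpha$ never exceeds $3\alpha$, so $\kappa_2(T,s)\ge3\alpha$. For $m=\log(\bar B/\alpha)$ we have $\kappa_2(T,s)\le\alpha$. The functional $\kappa_2(T,s)$ is Lipschitz in the supremum norm on bounded sets of paths, uniformly in the data. So some intermediate slope gives the value $3\alpha/2$. By (F3), $\P^0(\alpha\le\kappa_2(T,s)\le2\alpha)$ is bounded below, and \eqref{nu} completes the proof of (a).

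(b) For $s\in[t,u]$ let $D^s$ be the delay cost for the rate $\lambda^s=\lambda_1\one_{[0,s)}+\lambda_2\one_{[s,\infty)}$. Put
\[
P(s)=S_1(t)\int_0^{B(t)}D^s(t,\phi)\,\d\phi+\int_t^uD^s(v,0)\lambda_1(v)S_1(v)\,\d v .
\]
This function is finite and nondecreasing, and $P(u)-P(t)$ is at most the left side in (b). For $t\le s'<s$, both $\lambda^s$ and $\lambda^{s'}$ equal $\lambda_1$ before $s'$. So \eqref{bal} on $[t,s']$ gives
\[
P(s)-P(s')\ge S_1(s')\,\E^\infty\int_0^{\hP_{s'}^t}(D^s-D^{s'})(s',\phi)\,\d\phi .
\]
For each value $a$ of $\hP_{s'}^t$, apply \eqref{core} on $[s',s]$ to the rates $\lambda^s\le\lambda^{s'}$.

Let $s$ be a Lebesgue point of $\mu$ and let $s'\uparrow s$. Almost surely $Z$ is continuous at $s$, so $\hP_{s'}^t\ge\Phi_{s'}^{t,\kappa(t,s)}\to\hP_s^t$. Also $Y\to v$ and $\EE_2(s',\cdot)\to1$ uniformly on $[s',s]$. If $0<v<\hP_s^t$, then $v<B(s)$, and by lower semicontinuity $\Omega_v$ eventually occurs. Fatou's lemma gives, for almost every $s$,
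\[
P'(s)\ge S_1(s)\mu(s)\,\E^\infty\int_{(0,\hP_s^t)}(1+v)\,\nu_s(\d v).
\]
Since $P$ is nondecreasing, $\int_t^uP'\le P(u)-P(t)$.
\exit

\paragraph{\bf Proof of Lemma \ref{lem:exp}}
(a) By Lemmas \ref{lem:mono} and \ref{lem:sens}(a), $M$ is continuous and strictly decreasing in $k$. We have $M\le cB/k$ because $\TT\le cB$, and $M\ge D(0,0)\to\infty$ as $k\downarrow0$. So $\ell$ is well defined. It is strictly increasing because $M$ is strictly increasing in $B$. By Lemma \ref{lem:entr}, the rate $\ell(B)$ has boundary $B$.

For any exponential prior, $B^*$ is constant by time homogeneity. It is finite because never stopping has infinite cost. By Lemma \ref{lem:entr} again, $\ell$ is onto, and hence it is a homeomorphism.

(b) Let $V_k(p)$ and $w_k(\phi)$ be the value functions for the rate $k$, and put
\[
W_k(y,q)=q\,w_k(y/q)=(y+q)V_k\big(y/(y+q)\big).
\]
Since $M=1$, formula \eqref{wD} shows that $W_k$ is $1$-Lipschitz in $y$ and that $V_k'(0+)=0$. Being concave, $V_k$ is nonincreasing.

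Let $s\ge t$ and $u=s+h$. By Lemma \ref{lem:direct} and the Markov property,
\begin{equation}\label{dpp}
W(s,y)=\inf_{\tau\ge s}\E^\infty\Big[c\int_s^{\tau\wedge u}\psi_v\,\d v+S(\tau)\one_{\{\tau<u\}}+W(u,\psi_u)\one_{\{\tau\ge u\}}\Big].
\end{equation}
The same formula holds for $W_k(y,S(s))$, with $S^k(v)=S(s)e^{-k(v-s)}$, the corresponding statistic $\psi^k$, and the terminal value $W_k(\psi_u^k,S^k(u))$.

The running costs in the two formulas differ by $O(h^2)$ in mean. With $\xi=ye^{Z_u-Z_s}+S(s)$ we have
\[
\E^\infty|\psi_u-(\xi-S(u))|\le h\|\lambda\|_\infty\E^\infty|e^{Z_h}-1|=o(h).
\]
Hence $W_k(\psi_u,S(u))$ equals $\xi V_k(1-S(u)/\xi)$ up to $o(h)$ in $L^1$. The same holds for $\psi^k$ and $S^k$, and these errors are uniform in $s$ and $y$. Note that $q\mapsto\xi V_k(1-q/\xi)$ is nondecreasing.

If $\lambda\le k$, then $S\ge S^k$. Comparing the two formulas shows that
\[
e(s)=\sup_y\big(W_k(y,S(s))-W(s,y)\big)^+
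\]
satisfies $e(s)\le e(s+h)+o(h)$ uniformly in $s\ge t$. So $e$ is nondecreasing. As $e\le S\to0$, it vanishes. Thus $w(t,\cdot)\ge w_k$, which gives $B^*(t)\le\ell^{-1}(k)$. If $\lambda\ge k$, exchange the roles of $W$ and $W_k$.
\exit

\paragraph{\bf Proof of Theorem \ref{thm:main}}
The first assertion and (i) follow from Lemma \ref{lem:direct}, \eqref{haz} and Lemma \ref{lem:exp}(b).

For (ii), consider the pair $(\eps B,B)$. Since $1/B=1/A-1$,
\[
\d\Big(\frac1{BS}\Big)=\frac1S\Big(\d\Big(\frac1A\Big)+\eps\,\d t\Big)\ge0 .
\]
So $BS$ is nonincreasing. Lemma \ref{lem:mono}(a) and \eqref{SR} give $\TT(\eps B)\ge\eps B$, and Theorem \ref{thm:range} applies.

We turn to (iii). Let $\lambda_1$ be any hazard rate in $\GG(A)$, and let $\lambda_2$ be the largest one. We use the notation of Lemma \ref{lem:sens} and put
\[
F(s,\phi)=w_2(s,\phi)-(1+\phi)D_2(s,\phi)=1-H_2(s)-D_2(s,0)+\int_{(0,\phi]}(1+v)\,\nu_s(\d v).
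\]
This function is nondecreasing in $\phi$. Subtracting the two equations \eqref{entr} gives
\[
(S_1\Delta)'=S_1\lambda_1(D_1-D_2)(\cdot,0)+S_1\mu F(\cdot,0).
\]
We integrate and apply Lemma \ref{lem:sens}(b) to get
\begin{equation}\label{key}
\int_t^uS_1(s)\mu(s)Q(t,s)\,\d s\le S_1(u)\Delta(u),\qquad\text{where } Q(t,s)=\E^\infty F(s,\hP_s^t-).
\end{equation}
In Steps 1 and 2 we prove that
\begin{equation}\label{cond}
\liminf_{s\to\infty}F(s,0)\ge0,\qquad\limsup_{s\to\infty}D_1(s,0)<\infty .
\end{equation}
In Steps 3 and 4 we deduce that $\mu=0$.

\emph{Step 1: the case $B(t)\to B_\infty>0$.} Let $k=\ell(B_\infty)$. Let $H_\infty$ and $D_\infty$ be the values of $H$ and $D(\cdot,0)$ for the pair $(k,B_\infty)$, so that $H_\infty+D_\infty=1$. Take any hazard rate $\lambda$ in $\GG(A)$. Every sequence $t_n\to\infty$ has a subsequence along which $\lambda(t_n+\cdot)$ converges weakly$^*$ to some $\tilde\lambda$. By Lemma \ref{lem:mono}(b), the pair $(\tilde\lambda,B_\infty)$ satisfies $\TT\tilde\lambda=\tilde\lambda$. If $m=\|\tilde\lambda\|_\infty>0$, then
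\[
\tilde\lambda=\TT\tilde\lambda\le\TT m=mM(m,B_\infty),
\]
so $M(m,B_\infty)\ge1$. Hence in all cases $\tilde\lambda\le k$. By Lemma \ref{lem:mono}, (F4) and Fatou's lemma it follows that
\[
\liminf_{t\to\infty}H(t)\ge H_\infty,\qquad\liminf_{t\to\infty}D(t,0)\ge D_\infty .
\]

Let $\delta>0$ and $y=H-H_\infty-\delta$. By \eqref{entr}, $y'\ge\lambda y$ at all large times. Since $y$ is bounded and $\int_0^\infty\lambda=\infty$, we must have $y\le0$ at all large times. Thus $H(t)\to H_\infty$. Every limit pair therefore has $\tilde H(0)=H_\infty$, and Lemma \ref{lem:sens}(a) gives $\tilde\lambda=k$.

We conclude that $\int_t^{t+s}\lambda\to ks$, which is the last claim of (iii). By (F4) and \eqref{tail0}, also $D(t,0)\to D_\infty$. Applying this to $\lambda_1$ and $\lambda_2$ gives \eqref{cond}.

\emph{Step 2: the case $B(t)\downarrow0$.} Take any hazard rate $\lambda$ in $\GG(A)$, with survival function $S$. Put $\tilde\lambda=\lambda\vee\eps B$ and consider the triple $(\tilde\lambda,B,S)$, with the same $S$. We compare it, by Lemma \ref{lem:mono}(a), with $(\lambda,B,S)$ and with $(\eps,1,1)$. This gives
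\[
\tilde D\le D,\qquad\tilde D(\cdot,0)\le1,\qquad\tilde\TT\ge\lambda\vee\eps B=\tilde\lambda .
\]
Together with \eqref{entr} we obtain
\[
\big(S(H-\tilde H)\big)'\ge S\lambda\,(D-\tilde D)(\cdot,0)+S(\tilde\lambda-\lambda)\big(1-\tilde D(\cdot,0)\big)\ge0 .
\]
The function $S(H-\tilde H)$ is thus nonnegative and nondecreasing, and it tends to zero. So $H=\tilde H$, and right-continuity gives $D(t,0)=\tilde D(t,0)\le1$ for all $t$. In particular $D_1(s,0)\le1$. By \eqref{tail}, also $F(s,0)\ge-H_2(s)\ge-2cB(s)/\gamma\to0$. This proves \eqref{cond}.

\emph{Step 3: $\mu$ vanishes at large times.} In both cases
\begin{equation}\label{flat}
\sup_{u\ge s}B(u)/B(s)\to1\qquad\text{as }s\to\infty .
\end{equation}
So for $r\in(0,1)$ and large $s$ we have $D_2(s,rB(s))\le c\,\E^0\inf\{u:Z_u\ge-2\log r\}$. By (F1) and (F2) this bound tends to zero as $r\uparrow1$. We can therefore fix $r<1$ such that, for large $s$,
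\[
F(s,rB(s))\ge1-(1+B(s))D_2(s,rB(s))\ge1/2 .
\]

We claim that there is $\eta>0$ such that $\P^\infty(\hP_s^t>rB(s))\ge\eta$ for all large $s$ and all $t\le s$. Since $\hP_s^t\ge\hP_s^0$, it suffices to take $t=0$. By \eqref{cond} there is $K$ with $\P^0(\tau_1^{v,0}\le v+K)\ge1/2$ for large $v$. Put $v=s-K-1$. For a suitable constant $C$, the event that $\tau_1^{v,0}\le s-1$ and that $Z$ oscillates by at most $C$ on $[v,s-1]$ has $\P^0$-probability at least $1/4$. Trajectories started on the boundary before $v$ dominate $\Phi^{v,0}$, which on this event reaches the boundary by time $s$. Hence on this event
\[
\hP_s^0=\hP_s^v\ge\inf_{v\le u\le s}B(u)e^{Z_s-Z_u}.
\]
Choose $\delta\in(0,1)$ with $e^{-2\delta}>r$. Require in addition that the increments of $Z$ on $[s-1,s]$ stay within $\delta$ of the line with slope $C+1$. Then $Z_s-Z_u\ge-2\delta$ on $[v,s]$, and \eqref{flat} gives $\hP_s^0>rB(s)$ for large $s$.

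By independence and (F3), the $\P^0$-probability of the resulting event is bounded below. The event depends only on the increments over a window of fixed length $K+1$, and $\P^0\ll\P^\infty$ on $\FF_{K+1}$. So its $\P^\infty$-probability is bounded below as well, which proves the claim.

Thus $Q(t,s)\ge\eta/2-F(s,0)^->0$ for all $s\ge t$ if $t$ is large. Let $u\to\infty$ in \eqref{key}. The right side tends to zero, so $\mu=0$ on $[t,\infty)$.

\emph{Step 4: $\mu$ vanishes everywhere.} Let $T$ be the smallest time such that $\mu=0$ on $[T,\infty)$. Then $\Delta(T)=0$. Suppose that $T>0$. By smooth fit, $F(T,B(T)-)=1$. Choose $\phi\in(0,B(T))$ at which $w_2(T,\cdot)$ is differentiable and $F(T,\phi)>1/2$. Since $w_2$ is continuous, and concave in $\phi$, we have $F(s,\phi)\to F(T,\phi)$ as $s\to T$.

The function $F(\cdot,0)$ is locally bounded. By lower semicontinuity of $B$, $\P^\infty(\hP_s^t>\phi)\to1$ as $t\uparrow T$, uniformly in $s\in[t,T]$. Hence, for some $t<T$, we have $Q(t,s)>0$ on $[t,T]$. Now \eqref{key} with $u=T$ gives $\mu=0$ on $[t,T]$, a contradiction. This proves (iii).

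The final assertion of the theorem follows from (i)--(iii), because a nonincreasing function is lower semicontinuous exactly when it is right-continuous.
\exit

\paragraph{\bf Proof of Theorem \ref{thm:shir}}
(i) Sufficiency follows from Lemmas \ref{lem:direct} and \ref{lem:exp}(a). For necessity put $B=a/(1-a)$, $\phi_0=x/(1-x)$, $\Phi=\Phi^{0,\phi_0}$ and $\Lambda=-\log S$. Suppose that the passage time $\tau$ of $\Phi$ over $B$ is optimal.

Let $f$ be a positive continuous function on $[0,T]\subset\{S>0\}$ with $f(0)=\phi_0$. Replacing $Z$ by the continuous path
\[
\log\frac{f(t)}{\phi_0}-\int_0^t\Big(1+\frac1{f}\Big)\d\Lambda
\]
gives $\Phi=f$. By (F3) and approximation by Lipschitz paths, $\Phi$ stays in any given tube around $f$ with positive probability.

Suppose that $B^*>B$ somewhere in $\{S>0\}$. By lower semicontinuity, $B^*>B+\delta$ on some interval $(t_1,t_2)$. Choose $f$ below $B$ on $[0,t_1]$, with maximum $B+\delta/2$ attained in $(t_1,t_2)$. Then with positive probability $\tau$ stops below $B^*$, contrary to Lemma \ref{lem:direct}. So $B^*\le B$, and $S>0$ by \eqref{haz}.

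Next suppose that $B^*(t)<B$ for some $t>0$. The event $\{\tau>t,\ \Phi_t>B^*(t)\}$ has positive probability. On it, the conditional cost of continuing with $\tau$ strictly exceeds the cost of the same rule started from $B^*(t)$, and the latter is at least $S(t)$. Stopping at $t$ on this event would be strictly better, a contradiction.

Thus $B^*=B$ on $(0,\infty)$. For each $t>0$ the prior with survival function $S(t+\cdot)/S(t)$ has the constant boundary $a$. By Theorem \ref{thm:main}(iii) it is exponential with rate $\lambda_a$. Let $t\downarrow0$.

(ii) By Lemma \ref{lem:exp}, $B^*$ is bounded and has a positive limit. Apply Theorem \ref{thm:main}(iii).
\exit

\paragraph{\bf Proof of Theorem \ref{thm:two}}
Let $\lambda_1$ have period $m+1$, with value $1$ on $[0,1)$ and value $0$ on $[1,m+1)$. We call the intervals where $\lambda_1=1$ \emph{bursts}. Let $B$ be the optimal odds boundary of this prior; it is periodic. We show that, for a suitable $m$, the rate $\lambda_1$ is not the largest one with this boundary.

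\emph{Step 1: bounds independent of $m$.} By Lemma \ref{lem:exp}(b), $B\le\bar B:=\ell^{-1}(1)$. Suppose that $[t,t+h)$ lies in a burst and $h\le1/(2c)$. Stopping at $t+h$ shows that
\begin{equation}\label{Hlow}
H_1(t)=1-w_1(t,0)\ge(1-e^{-h})/2 .
\end{equation}
By \eqref{entr}, $H_1$ is constant between bursts. So $H_1\ge h_0>0$ there, with $h_0$ independent of $m$. If the burst containing $t$ ends at $t+h$, then waiting until its end and using \eqref{wD} and \eqref{tail} gives
\[
H_1(t)\ge h_0-ch-\frac{2c}\gamma\sqrt{\bar B(e^h-1)} .
\]
This bound for small $h$, and \eqref{Hlow} otherwise, bound $H_1$ from below uniformly in $t$ and $m$. By \eqref{tail}, $B\ge\underline B>0$ with $\underline B$ independent of $m$.

\emph{Step 2: a perturbation from the distant future.} Put $\bar\lambda=2+c\bar B$ and fix $T>0$. Iterate the order-preserving map
\[
\lambda\mapsto\one_{[0,T]}\TT\lambda+\one_{(T,\infty)}\bar\lambda,
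\]
starting from $\bar\lambda$. As in the proof of Theorem \ref{thm:range}, the iterates decrease to a rate $\lambda_2\ge\lambda_1$ that satisfies \eqref{entr} on $[0,T]$ and equals $\bar\lambda$ afterwards. Let $\mu=\lambda_2-\lambda_1$ and $\Delta=H_1-H_2\in[0,1]$.

Put $K=3/c$. We can choose $\delta\in(0,K)$, independent of $m$ and $T$, such that
\[
\int_t^{t+K}\lambda_2\le\delta\quad\Longrightarrow\quad D_2(t,0)\ge2 .
\]
Indeed, the statistic started from zero is then bounded on $[t,t+K]$ by $\delta e^\delta$ times the exponential of the oscillation of $Z$. For small $\delta$ this is below $\underline B$ with $\P^0$-probability at least $2/3$.

Call $t\in[0,T]$ \emph{heavy} if $\int_t^{t+K}\mu\ge\delta$. The time $T$ is heavy. Call $t\in[0,T]$ \emph{quiet} if it is not heavy and $\lambda_1=0$ on $(t,t+K)$. On an interval of quiet times, \eqref{entr} gives
\begin{equation}\label{quiet}
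\Delta'=-\mu\,\big(H_2+D_2(\cdot,0)-1\big)\le-\mu .
\end{equation}

\emph{Step 3: a long quiet interval cannot closely precede a heavy time.} We claim that for each $R>0$ there is $n(R)$, independent of $m$ and $T$, with the following property. If all times in $[t_1-n(R),t_1]$ are quiet, then no time in $[t_1,t_1+R]$ is heavy.

Suppose that $[t_1-j^3,t_1]$ is quiet, for an integer $j$, and that such a heavy time exists. Lemma \ref{lem:sens}(a) gives $\Delta(t_1)\ge\eta\delta$, where $\eta$ depends on $R$ but not on $m$, $T$ or $j$. By \eqref{quiet}, $\Delta\ge\eta\delta$ on the whole quiet interval, and the integral of $\mu$ over it is at most $1$. So it contains an interval $[t,t+j]$ with $q=\int_t^{t+j}\mu\le j^{-2}$. For $s\in[t,t+j]$ we have $0<\kappa_1(t,s)\le\bar B$ and
\[
\kappa_2(t,s)\ge e^{-q}\kappa_1(t,s)-\int_t^se^{-(Z_v-Z_t)}\mu(v)\,\d v .
\]
Hence $\E^0[\kappa_1(t,s)^+-\kappa_2(t,s)^+]\le(\bar B+1)q$. By \eqref{intD},
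\[
\eta\delta\le\Delta(t)\le\frac{c(\bar B+1)}j+\frac{c\bar B}\gamma e^{-\gamma j}.
\]
This is false for large $j$, which proves the claim.

\emph{Step 4: the perturbation persists.} Put
\[
n_1=n(1),\qquad R=n_1+K+2,\qquad n_2=n(R),\qquad m=n_2+K .
\]
Let $t_0\ge R+n_2$ be heavy, and suppose that $[t_0-R-n_2,t_0-1]$ contains no heavy time. By Step 3, not all of $[t_0-1-n_1,t_0-1]$ is quiet. So a burst starts at some $p\in[t_0-2-n_1,t_0-1+K]$. Then $[p-m,p-K]$ is a quiet interval of length $n_2$, and $t_0\in[p-K,p-K+R]$. This contradicts Step 3.

Going backwards from $T$, we therefore find a heavy time in $[0,R+n_2]$. Thus $\int_0^{R+n_2+K}\mu\ge\delta$ for every $T$. Let $T\to\infty$ along a sequence for which $\lambda_2$ converges weakly$^*$. By Lemma \ref{lem:mono}(b) the limit is a fixed point of $\TT$. It dominates $\lambda_1$ and differs from it. So the largest rate given by Theorem \ref{thm:range} differs from $\lambda_1$. That rate is periodic, being the limit of the periodic functions $\TT^n(cB)$.
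\exit

\end{document}
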